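# Sharp sparsity bounds for the DCT-induced tight framelet system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of the discrete cosine transform matrix of odd order $L=2J+1$ generate a tight framelet system that is used with $\ell_0$ regularization in image inpainting. We ask how few nonzero coefficients a signal can have in this system. Let $p$ be the least prime factor of $L$. If $L$ is a prime power or is sufficiently large, we prove that every signal has on average at least $\min\{J,\,J+1-J/p\}$ nonzero high-pass coefficients per nonconstant window, and that this constant is best possible. For prime $L$, this is exactly half of the high-pass coefficients. A sharp bound for images follows. For every odd $L\ge3$, we also show that the nonconstant signals on $\mathbb Z$ with the fewest nonzero high-pass coefficients are exactly the steps, which have $L^2-\sum_{k=1}^L\gcd(k,L)$ of them.

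## 1. Introduction

Many image restoration methods assume that images have few nonzero coefficients in a redundant system. Shen, Xu and Zeng [15] recover an image from incomplete wavelet data $f$ by means of the model

$$\min_u \|Du\|_0\quad\text{subject to}\quad \|PWu-f\|_2\le\sigma, \tag{1}$$

and of its approximation by a Moreau envelope. Here $W$ is a wavelet matrix and $P$ selects the observed coefficients. The matrix $D$ is the undecimated transform whose filters are the rows of the $L\times L$ discrete cosine transform (DCT) matrix of the second type. This system was used earlier with an $\ell_1$ penalty in [9], and $\ell_0$ penalties on framelet coefficients were studied in [17].

The DCT-induced system is favored for its ability to represent textures. It is therefore natural to ask how sparse a texture or an edge can actually be in it. In a single window the answer is trivial, since a sampled cosine can have one nonzero coefficient. However, neighboring windows overlap, and their coefficients cannot be prescribed independently. Dependencies of this kind govern the cosparse analysis model [12]. To our knowledge, their effect has not been determined for the DCT-induced system, and the known discrete uncertainty principles [1,5,8,10,16] do not determine it.

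In this paper we count the nonzero high-pass coefficients per nonconstant window. With $L=2J+1\ge3$ and $p$ the least prime factor of $L$, set

$$\gamma_L:=\min\Big\{J,\;J+1-\frac Jp\Big\}=\begin{cases}J,& L\text{ prime},\\ J+1-J/p,& L\text{ composite}.\end{cases} \tag{2}$$

We prove that the infimum of the average count is $\gamma_L$ when $L$ is a prime power or is sufficiently large. This covers all odd $L\le13$, including the value $L=7$ used in [15], and leaves only finitely many lengths undecided. For every odd $L$, we also identify the nonconstant signals on $\mathbb Z$ with the smallest total count.

Section 2 translates the problem into one about common factors of polynomials. Section 3 determines the sparsest edge, and Section 4 proves the bound on the average count. Section 5 treats images and model (1). Section 6 relates the results and methods to earlier work, and Section 7 states what remains open.

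## 2. A polynomial description of the framelet coefficients

In this section we encode each window by a polynomial and prove two lemmas that relate neighboring windows.

Let $\theta_k:=k\pi/L$. The filters of [15], indexed by $-J\le j\le J$, are the low-pass filter $h_1[j]=1/L$ and the high-pass filters

$$h_{k+1}[j]=\frac{\sqrt2}{L}\cos\big(\theta_k(j+J+\tfrac12)\big),\qquad 1\le k\le L-1.$$

For $n\ge L$, a vector $x\in\mathbb R^n$ is extended to $\mathbb Z$ by reflection about $\frac12$ and $n+\frac12$. The vector $H_kx$ is the convolution of $h_k$ with this extension, restricted to $\{1,\dots,n\}$. We write

$$N(x):=\sum_{k=2}^L\|H_kx\|_0 .$$

We denote by $\nu(x)$ the number of $i\in\{1,\dots,n\}$ for which the extension is not constant on $[i-J,i+J]$. Clearly $N(x)\le 2J\nu(x)$.

Define $V_m\in\mathbb Z[\lambda]$, $m\in\mathbb Z$, by

$$V_m(z+z^{-1})=\frac{z^m-z^{-m}}{z-z^{-1}}.$$

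For $m\ge1$, $V_m$ is monic of degree $m-1$. Since $V_{m-1}+V_{m+1}=\lambda V_m$, consecutive polynomials are coprime over every field. Put $E:=V_{J+1}+V_J$ and $O:=V_{J+1}-V_J$. Then $EO=V_L$ and

$$E(z+z^{-1})=z^{-J}\,\frac{z^L-1}{z-1},\qquad O(z+z^{-1})=z^{-J}\,\frac{z^L+1}{z+1}. \tag{3}$$

Both polynomials are monic of degree $J$. Their roots are the numbers $\lambda_k:=2\cos\theta_k$, $1\le k\le L-1$, with $k$ even for $E$ and $k$ odd for $O$. A congruence of integer polynomials modulo $E$ or $O$ can thus be checked at these roots, and it then holds over every field. In particular,

$$V_{L-m}\equiv-V_m \pmod E,\qquad V_{L-m}\equiv V_m\pmod O. \tag{4}$$

Let $K$ be a field of characteristic different from $2$, so that $E$ and $O$ are coprime over $K$. For a sequence $d:\mathbb Z\to K$ and $t\in\mathbb Z$, define

$$A_t:=\sum_{m=1}^{L-1}d_{t+m}V_m,$$

$$a_t:=\deg\gcd(A_t,E),\qquad b_t:=\deg\gcd(A_t,O),\qquad w_t:=2J-a_t-b_t.$$

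Suppose that $K=\mathbb R$ and $d_j=x_{j+1}-x_j$. Summation by parts gives

$$\sum_{i=1}^Lx_{t+i}\cos\big(\theta_k(i-\tfrac12)\big)=-\cos(\theta_k/2)\,A_t(\lambda_k).$$

Hence $w_t$ is the number of nonzero high-pass coefficients of the window $(x_{t+1},\dots,x_{t+L})$. We call the sequence $c_k(t):=A_t(\lambda_k)$ *channel* $k$.

Over any such $K$, we call window $t$ *flat* if $A_t=0$. Since $\deg A_t<2J$, this is equivalent to $w_t=0$. We call the window *symmetric* if $O\mid A_t$. By (4), this means that $d_{t+m}=-d_{t+L-m}$ for $1\le m\le L-1$. We call it *mirrored* if $O\mid A_t$ or $E\mid A_t$.

Replacing $d_m$ by $(-1)^md_m$ changes $A_t(\lambda)$ into $\pm A_t(-\lambda)$ and interchanges the roles of $E$ and $O$. We refer to this as *duality*.

The recurrence for $V_m$ gives $A_{t-1}-\lambda A_t+A_{t+1}=d_t-d_{t+L-1}V_L+d_{t+L}V_{L-1}$. Therefore

$$A_{t-1}-\lambda A_t+A_{t+1}\equiv\begin{cases}d_t-d_{t+L}&\pmod E,\\ d_t+d_{t+L}&\pmod O.\end{cases} \tag{5}$$

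The first lemma shows that zeros persisting in the even channels limit the zeros of the odd channels.

**Lemma 1.** *Let $Q$ be a common divisor of $E$, $A_t$ and $A_{t+1}$. If window $t$ is not symmetric, then $b_t+\deg Q\le J$. If it is symmetric and $\deg Q>0$, then $d_{t+L}=0$.*

**Proof.** Take $t=0$. Set $Y_m:=V_{m-J}-V_{m-J-1}$ and $B:=\sum_{m=1}^Ld_mY_m$. Then $\deg B\le J$, and the coefficient of $\lambda^J$ in $B$ is $d_L$.

At $\lambda=\lambda_k$ we have

$$Y_m=\frac{\cos(m\theta_k-k\pi/2)}{\cos(\theta_k/2)},\qquad V_J=\frac{\sin(k\pi/2-\theta_k/2)}{\sin\theta_k}.$$

For odd $k$ this gives $V_JY_m=V_m$. For even $k$ it gives $(\lambda+2)V_JY_m=-2\cos m\theta_k=2V_{m-1}-\lambda V_m$. Summing over $m$, we obtain

$$A_0\equiv V_JB\pmod O,\qquad 2A_1-\lambda A_0\equiv(\lambda+2)V_JB\pmod E.$$

The polynomial $V_J$ is coprime to $E$ and $O$, and $E(-2)=\pm1$. Hence the coprime polynomials $Q$ and $\gcd(A_0,O)$ both divide $B$.

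If window $0$ is not symmetric, then $B\neq0$, and the degree bound follows. If it is symmetric, then $B=d_LO$. A nonconstant $Q$ divides this only when $d_L=0$. $\square$

The second lemma describes the windows near a symmetric one.

**Lemma 2.** *Suppose that window $0$ is symmetric and not flat, and let $r:=w_0$. Let $\tilde d$ be the odd $L$-periodic sequence that agrees with $d$ on $\{1,\dots,L-1\}$, and let $\tilde A_t$ be its window polynomials. Then the following statements hold.*

(i) *$\gcd(\tilde A_t,E)=\gcd(A_0,E)$ for all $t$. This polynomial has degree $J-r$.*

(ii) *If $A_t=\tilde A_t$, then either $w_t\ge J+1$, or else window $t$ is symmetric, $w_t=r$ and $\gcd(t,L)>1$.*

(iii) *If $0<|t|<L$ and $A_t\ne\tilde A_t$, then there is a polynomial $F\ne0$ of degree less than $|t|$ such that $A_t\equiv\tilde A_t\pm F\pmod E$ and $b_t\le r+\deg F$. If $t$ is the least positive index with $A_t\neq\tilde A_t$, then $F$ is constant.*

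**Proof.** Let $T$ act on sequences by $(Tf)_t=f_{t-1}+f_{t+1}$. By (5),

$$T\tilde A\equiv\lambda\tilde A\pmod E,\qquad (T-\lambda)\tilde A\equiv2\tilde d\pmod O. \tag{6}$$

The oddness of $\tilde d$ and (4) give $\tilde A_{-1}\equiv\tilde A_1\pmod E$. With (6), this yields

$$2\tilde A_t\equiv(V_{t+1}-V_{t-1})A_0\pmod E.$$

A common root $z+z^{-1}$ of $E$ and $V_{t+1}-V_{t-1}$ in an algebraic closure of $K$ would satisfy $z^L=1$ and $z^{2t}=-1$. This is impossible because $L$ is odd. Item (i) follows.

Let $S:=E/\gcd(A_0,E)$, which has degree $r\geq1$. The sequence $S(T)\tilde d$ is odd and $L$-periodic, so its window polynomial at $0$ is divisible by $O$. By (6), that polynomial is also congruent to $SA_0\equiv0$ modulo $E$. It therefore vanishes. Thus $S(T)\tilde d=0$, and consequently $S(T)\tilde A=0$.

Write $S(T)-S(\lambda)=G(T,\lambda)(T-\lambda)$. The second congruence in (6) gives

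$$S\tilde A_t\equiv R_t\pmod O,\qquad R_t:=-2\big(G(T,\lambda)\tilde d\big)_t,\qquad\deg R_t<r. \tag{7}$$

Suppose that $A_t=\tilde A_t$. If $R_t\ne0$, then $b_t\le r-1$, and Item (i) gives $w_t\ge J+1$.

If $R_t=0$, then window $t$ is symmetric and $w_t=r$. In this case $\tilde d_{t+m}=-\tilde d_{t-m}$ whenever $L\nmid m$. Also $\tilde d_t=0$, because $\tilde d$ sums to zero over a period. Hence $\tilde d$ is odd about both $0$ and $t$, and so has period $\gcd(2t,L)=\gcd(t,L)$. A nonzero odd sequence is not constant, so $\gcd(t,L)>1$. This proves Item (ii).

For Item (iii), let $\delta:=d-\tilde d$, which vanishes on $\{1,\dots,L-1\}$. Take

$$F:=\sum_{j=1}^t\delta_{t+L-j}V_j\quad(t>0),\qquad F:=\sum_{j=1}^{|t|}\delta_{t+j}V_j\quad(t<0).$$

Then $F\ne0$. By (4), $A_t-\tilde A_t$ is congruent to $\pm F$ modulo $E$ and to $F$ modulo $O$. By (7), $\gcd(A_t,O)$ divides $R_t+SF$, which has degree exactly $r+\deg F$. For the least positive $t$ with $A_t\ne\tilde A_t$, we have $F=\delta_{t+L-1}$. $\square$

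## 3. The sparsest edge

We now minimize the total number of nonzero high-pass coefficients over the nonconstant signals on $\mathbb Z$. The answer involves Pillai's function [13],

$$g(L):=\sum_{k=1}^L\gcd(k,L).$$

**Theorem 1.** *If $L\ge3$ is odd and $x:\mathbb Z\to\mathbb R$ is not constant, then*

$$\sum_{k=2}^L\|h_k*x\|_0\ge L^2-g(L).$$

*Equality holds if and only if $x$ is a step, that is, $x_{j+1}\ne x_j$ for exactly one $j$.*

**Proof.** The left side is $\sum_tw_t$, which is infinite unless $d$ has finite support. We may therefore assume that $d$ is supported in $[0,s]$ with $d_0d_s\ne0$.

The integer zeros of a nonzero sinusoid of frequency $\theta_k$ differ by multiples of $L/\gcd(k,L)$. Hence at most $\gcd(k,L)$ of them lie among $L$ consecutive integers.

If $s=0$, the nonzero values of channel $k$ correspond to the $m\in\{1,\dots,L\}$ with $\sin m\theta_k\ne0$. There are $L-\gcd(k,L)$ of these, and the sum over $k$ is $L^2-g(L)$.

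Let $s\ge1$ and $0\le i\le L-2$. The polynomial $A_{s-1-i}$ has degree exactly $i$. By (4), $A_{1-L+i}$ agrees up to sign at each $\lambda_k$ with $\sum_{j=1}^{i+1}d_{i+1-j}V_j$, which also has degree $i$. Thus

$$w_{s-1-i}\ge L-1-i,\qquad w_{1-L+i}\ge L-1-i. \tag{8}$$

If $s\ge L-1$, these windows are all distinct, and $\sum_t w_t\ge L(L-1)>L^2-g(L)$.

Suppose that $1\le s\le L-2$. The windows in (8) with $i\le s-2$ contribute at least $(s-1)(2L-s)$. For the other $L-s+1$ windows, $s-L\le t\le0$, we have

$$c_k(t)\sin\theta_k=\operatorname{Im}\big(e^{-\mathrm it\theta_k}\varphi(e^{\mathrm i\theta_k})\big),\qquad\varphi(z):=\sum_{j=0}^sd_jz^j.$$

Let $\rho$ be the number of $k\in\{1,\dots,L-1\}$ with $\varphi(e^{\mathrm i\theta_k})=0$. Since $\varphi$ is real, $\rho\le s/2$. Writing $\sum'$ for the sum over the other $k$, we get

$$\begin{aligned}\sum_tw_t&\ge(s-1)(2L-s)+(L-1-\rho)(L-s+1)-{\sum}'\gcd(k,L)\\&=L(L-1)+(s-1-\rho)(L-s+1)-{\sum}'\gcd(k,L).\end{aligned}$$

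If $s\ge2$, then $s-1-\rho\ge0$. Moreover, either this number is positive or $\sum'$ omits a term. The bound then exceeds $L^2-g(L)$.

If $s=1$, the bound equals $L^2-g(L)$. Equality requires each channel to satisfy $d_0\sin m\theta_k+d_1\sin(m+1)\theta_k=0$ for some $0\le m\le L-1$. For $k=1$ this forces $d_0d_1<0$, and for $k=L-1$ it forces $d_0d_1>0$. So the inequality is again strict. $\square$

## 4. The density of nonzero coefficients

This section proves that $N(x)\ge\gamma_L\nu(x)$ when $L$ is a prime power or is large. Since single windows can violate the bound, we group them. A *good block* is an interval $I$ of at most $L$ windows, none of them flat, such that

$$\sum_{t\in I}w_t\ge\gamma_L|I|.$$

Our aim is to show that a good block starts at every window that is not flat.

### 4.1. Prime power lengths

We work first in characteristic $p$, where the roots of $E$ coalesce, as do those of $O$.

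**Lemma 3.** *If $L$ is a power of $p$, $K$ has characteristic $p$, and window $0$ is not flat, then there is a good block $\{0,\dots,\ell-1\}$ with $w_t\ge J$ for $0<t<\ell$.*

**Proof.** By (3), $E=(\lambda-2)^J$ and $O=(\lambda+2)^J$. If $w_0\ge J$, take $\ell=1$. From now on assume that $w_0<J$, that is, $a_0+b_0>J$.

Suppose that window $0$ is not mirrored. Lemma 1 with $Q=(\lambda-2)^{\min\{a_0,a_1\}}$ gives $b_0+\min\{a_0,a_1\}\le J$. Since $a_0+b_0>J$, this means that $b_0+a_1\le J$. By duality, $a_0+b_1\le J$. Hence $w_0+w_1\ge2J$, and we take $\ell=2$.

If window $0$ is mirrored, we may assume by duality that it is symmetric. We apply Lemma 2 with $r=w_0$. If $A_t=\tilde A_t$ for $0<t<p$, then Item (ii) gives $w_t\ge J+1$ for these $t$. Therefore

$$\sum_{t=0}^{p-1}w_t\ge1+(p-1)(J+1)=p\Big(J+1-\frac Jp\Big), \tag{9}$$

and we take $\ell=p$.

Otherwise, let $s<p$ be the least positive index with $A_s\ne\tilde A_s$. Again $w_t\ge J+1$ for $0<t<s$. Since $r<J$, Item (i) shows that $\lambda-2$ divides $\tilde A_s$. In Item (iii), $F$ is a nonzero constant, so $a_s=0$ and $b_s\le r$. Thus $w_s\ge2J-r>J$ and $w_0+w_s\ge2J$. We take $\ell=s+1$. $\square$

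To pass to real sequences we use Chevalley's extension theorem [3, Theorem 3.1.1]. It provides a valuation ring $\mathcal O$ of the field $\mathbb R$ whose maximal ideal $\mathfrak m$ contains $p$. Thus $y\notin\mathcal O$ implies $1/y\in\mathfrak m$, and the field $\mathcal O/\mathfrak m$ has characteristic $p$. Being integrally closed, $\mathcal O$ contains every $\lambda_k$.

**Lemma 4.** *If $L$ is a prime power and $K=\mathbb R$, then a good block starts at every window that is not flat.*

**Proof.** Let window $0$ be such a window. After scaling, $d_1,\dots,d_{L-1}$ lie in $\mathcal O$ and one of them equals $1$. Let $s\ge1$ be the least index with $d_{s+L-1}\notin\mathcal O$, or $s=\infty$ if there is none. Define $\bar d_m\in\mathcal O/\mathfrak m$ to be the residue of $d_m$ for $1\le m<s+L-1$, and zero otherwise. Bars denote the quantities attached to $\bar d$.

For $0\le t<s$, the polynomial $\gcd(A_t,E)$ is a product of factors $\lambda-\lambda_k$. It is monic, so it divides $A_t$ and $E$ in $\mathcal O[\lambda]$, and its reduction divides their reductions. The same holds for $O$. Hence $w_t\ge\bar w_t$.

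Let $\ell$ be given by Lemma 3 for $\bar d$. If $\ell\le s$, the same block is good for $d$.

If $s<\ell$, the polynomial $A_s/d_{s+L-1}$ lies in $\mathcal O[\lambda]$ and reduces to $V_{L-1}$. By (4), this reduction is coprime to $E$ and $O$, so the preceding argument gives $w_s=2J$. Since $w_t\ge J$ for $0<t<s$, the block $\{0,\dots,s\}$ is good. $\square$

### 4.2. Large composite lengths

When $L$ has several prime factors, no reduction merges all the roots of $E$. We use instead the fact that, for large composite $L$, the constant $\gamma_L$ lies well below $J$.

In this subsection $K=\mathbb R$ and $M:=\lfloor J/100\rfloor$. The letter $C$ denotes absolute constants, which may change from line to line. We call a window *thin* if it is mirrored and $0<w_t\le J/4$.

**Lemma 5.** *If window $s$ is thin and $0<|t-s|\le J/4$, then either $w_t\ge J+1$, or window $t$ is thin and $\gcd(t-s,L)>1$.*

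**Proof.** We may assume that $s=0$ and that window $0$ is symmetric. If $A_t=\tilde A_t$, the claim is Item (ii) of Lemma 2. Otherwise, Item (i) shows that $\tilde A_t$ vanishes at all but $r$ roots of $E$. By Item (iii), both $a_t$ and $b_t$ are then at most $r+|t|-1\le J/2-1$. Hence $w_t\ge J+2$. $\square$

By (5), the even channels satisfy

$$c_k(t-1)-\lambda_kc_k(t)+c_k(t+1)=e_t,\qquad e_t:=d_t-d_{t+L}. \tag{10}$$

An *even stretch* is a maximal interval $\Sigma\subseteq\mathbb Z$, with at least two points, such that $e$ vanishes at its interior points. Each pair $\{t,t+1\}$ lies in exactly one even stretch. Let $\Lambda(\Sigma)$ be the set of even channels that vanish on all of $\Sigma$. We need two properties.

**(A)** An even channel $k\notin\Lambda(\Sigma)$ is a nonzero sinusoid of frequency $\theta_k$ on $\Sigma$. Its zeros in $\Sigma$ therefore differ by multiples of $L/\gcd(k,L)\ge3$.

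**(B)** At a point at distance $j\ge1$ from $\Sigma$, at most $j-1$ channels of $\Lambda(\Sigma)$ vanish.

Property (A) is immediate from (10). For (B), let $\beta=\max\Sigma$, so that $e_\beta\ne0$. By (10) and induction, there is a polynomial with leading term $e_\beta\lambda^{j-1}$ whose value at $\lambda_k$ is $c_k(\beta+j)$ for every $k\in\Lambda(\Sigma)$. Points to the left of $\Sigma$ are treated in the same way.

Odd stretches are defined from $d_t+d_{t+L}$ and the odd channels, and have the same properties. A stretch is *heavy* if $|\Lambda(\Sigma)|>J/5$. It *overlaps* an interval if they share at least two points.

**Lemma 6.** (i) *An interval of $M$ points is overlapped by at most five heavy stretches of each parity.*

(ii) *If an interval $I$ of eight points is overlapped by no heavy stretch, then $\sum_{t\in I}(a_t+b_t)\le8J+C$.*

**Proof.** Let $\Sigma\ne\Sigma'$ have the same parity and overlap an interval of $M$ points. Then $\Sigma'\setminus\Sigma$ has a point at distance less than $M$ from $\Sigma$. By (B), $|\Lambda(\Sigma)\cap\Lambda(\Sigma')|<M$. Six heavy stretches would thus involve more than $6J/5-15M>J$ channels of one parity. This proves Item (i).

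For Item (ii), it suffices by duality to show that $\sum_{t\in I}a_t\le4J+C$. Discard the even channels with $L/\gcd(k,L)\le7$. For each even stretch $\Sigma$ overlapping $I$, discard also the channels of $\Lambda(\Sigma)$ that vanish somewhere in $I\setminus\Sigma$. By (B), at most $C$ channels are discarded in all.

If a remaining channel has two consecutive zeros in $I$, then by (A) it belongs to $\Lambda(\Sigma)$ for an overlapping stretch $\Sigma$. Its zero set in $I$ is then exactly $\Sigma\cap I$. Every other remaining channel has at most four zeros in $I$. This finishes the proof unless some even stretch has five or more points in $I$.

In that case, a remaining channel without consecutive zeros has at most one zero among those points, by (A). It has at most two zeros in the rest of $I$. The remaining channels therefore have at most

$$3J+\frac J5\sum_\Sigma\max\{|\Sigma\cap I|-3,\,0\}$$

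zeros, where $\Sigma$ runs over the even stretches overlapping $I$. Since $\sum_\Sigma(|\Sigma\cap I|-1)=7$, the displayed sum is at most $5$. The total is thus at most $4J$. $\square$

**Lemma 7.** *There is an absolute constant $L_0$ such that, if $L\ge L_0$ is composite, then a good block starts at every window that is not flat.*

**Proof.** For large composite $L$ we have $p\le\sqrt L\le M$. Suppose that window $0$ is not flat. If $w_0\ge J$, it forms a good block by itself. If it is thin, Lemma 5 and the computation (9) show that $\{0,\dots,p-1\}$ is good.

Assume that $w_0<J$ and that window $0$ is not thin. We show that $I:=\{0,\dots,M-1\}$ is good. By Lemma 5, no window in $I$ is thin. No window $t\in I$ is flat, for otherwise $\deg A_0<t$ and $w_0>2J-M>J$. With $y_t:=J-w_t=a_t+b_t-J$, it remains to prove that

$$\sum_{t\in I}y_t\le M\Big(\frac Jp-1\Big). \tag{11}$$

By Lemma 6, at most ten heavy stretches overlap $I$. Remove their endpoints from $I$. The removed points contribute at most $20J$ to the sum, and at most $21$ intervals remain. Each remaining interval $I'$ either is disjoint from these stretches or consists of interior points of one of them.

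In the first case, we cut $I'$ into groups of eight points and a remainder. Lemma 6 gives $\sum_{t\in I'}y_t\le C|I'|+7J$.

In the second case, we may assume by duality that the stretch $\Sigma$ is even. For $t\in I'$, Lemma 1 applies with the nonconstant polynomial $Q=\prod_{k\in\Lambda(\Sigma)}(\lambda-\lambda_k)$. If window $t$ is not symmetric, it gives $y_t\le a_t-|\Lambda(\Sigma)|$. By (A), such windows contribute at most

$$\sum_{k\text{ even}}\Big(1+|I'|\frac{\gcd(k,L)}L\Big)\le J+|I'|\,\tau(L).$$

Here $\tau(L)$ is the number of divisors of $L$, and we used $g(L)\le L\tau(L)$.

If window $t\in I'$ is symmetric, then $y_t<3J/4$, because it is not thin. Let $t'>t$ be another symmetric window in $I'$. Lemma 1 gives $d_{t+L}=0$, and the definition of a stretch gives $d_{s+L}=d_s$ for $t<s<t'$. Hence window $t'$ agrees with the periodic continuation of window $t$ used in Lemma 2. Since $w_{t'}\le J$, Item (ii) of that lemma gives $\gcd(t'-t,L)>1$, so $t'-t\ge p$. The symmetric windows of $I'$ therefore contribute at most $\frac{3J}4(1+|I'|/p)$.

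Adding all contributions and using $J\le200M$, we obtain

$$\sum_{t\in I}y_t\le M\Big(\frac{3J}{4p}+\tau(L)+C\Big).$$

Now $J/p\ge J/\sqrt L$, whereas $\tau(L)=o(\sqrt L)$ by the divisor bound [6, Theorem 315]. Thus (11) holds for all large composite $L$. $\square$

### 4.3. The sharp inequality

The main theorem now follows by covering a signal with good blocks.

**Theorem 2.** *Let $L\ge3$ be odd. If $L$ is a prime power or $L\ge L_0$, then*

$$N(x)\ge\gamma_L\,\nu(x)\qquad\text{for all } n\ge L \text{ and } x\in\mathbb R^n. \tag{12}$$

*For every odd $L\geq3$, inequality (12) fails if $\gamma_L$ is replaced by a larger constant.*

**Proof.** The extension of $x$ has period $2n$. One period of windows consists of those centered at $1,\dots,n$ and their mirror images, and reflection preserves $w_t$.

Scan $q$ consecutive periods from left to right. At each window that is neither flat nor already covered, start a good block, which is possible by Lemma 4 or Lemma 7. Only the last block can leave the scanned range. Hence

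$$2qN(x)\ge\gamma_L\big(2q\nu(x)-L\big).$$

Letting $q\to\infty$ proves (12).

For sharpness we use two sequences, neither of which has a flat window. If $d\equiv1$, then $E\mid A_t$ by (4), so $w_t\le J$ for all $t$.

Next let $d_m=\sin(2\pi m/p)$, which is odd and $L$-periodic. By the orthogonality of the discrete sines, $c_k(0)\ne0$ only for $k=2L/p$. Item (i) of Lemma 2 gives $a_t=J-1$, and so $1\le w_t\le J+1$, for all $t$. Moreover, $w_t=1$ whenever $p\mid t$. The average of $w_t$ is therefore at most $J+1-J/p$.

Restricting the corresponding signals to $\{1,\dots,n\}$ and reflecting alters at most $2J$ of the $n$ windows. For one of the two signals, it follows that $\limsup_{n\to\infty}N(x)/\nu(x)\le\gamma_L$. $\square$

Thus ramps are asymptotically extremal for prime $L$. Cosines of period $p$ are asymptotically extremal for the composite lengths covered by the theorem. For example, $\gamma_7=3$ and $\gamma_9=11/3$.

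## 5. Images and the inpainting model

We now transfer Theorem 2 to the objective function of model (1). If $u$ is the vectorization of an $n\times n$ image $U$, then $Du$ consists of the arrays $H_iUH_j^\top$, $1\le i,j\le L$.

Each pixel is the center of an $L\times L$ patch of the symmetrically extended image. We use three counts, none of which involves the DCT:

- $\nu_0$ is the number of patches with nonzero sum;
- $\nu_1$ is the number of patches whose row sums are not all equal, plus the number whose column sums are not all equal;
- $\nu_2$ is the number of patches that are not of the form $(\alpha_i+\beta_j)_{i,j}$.

**Corollary 1.** *If $L\geq3$ is odd and is a prime power or at least $L_0$, then*

$$\nu_0+\gamma_L\nu_1+\gamma_L^2\nu_2\;\le\;\|Du\|_0\;\le\;\nu_0+2J\nu_1+4J^2\nu_2. \tag{13}$$

*The lower bound is asymptotically attained as $n\to\infty$.*

**Proof.** The array $H_1UH_1^\top$ has $\nu_0$ nonzero entries. The upper bound holds because every high-pass filter sums to zero. Applying Theorem 2 to the rows of $H_1U$ and the columns of $UH_1^\top$ gives the term $\gamma_L\nu_1$.

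Now apply Theorem 2 to the rows of $H_iU$ for $i\ge2$. The arrays with $i,j\ge2$ then have at least $\gamma_L\sum_z\mu_z$ nonzero entries. Here $\mu_z$ counts the pairs $(i,y)$, $i\ge2$, for which row $y$ of $H_iU$ is not constant on the horizontal window centered at $z$.

Fix $z$, and let $v_1,\dots,v_{L-1}\in\mathbb R^n$ be the differences of adjacent columns of the extended image in that window. The pair $(i,y)$ is counted exactly when $(H_iv_m)_y\ne0$ for some $m$. The patch at $(y,z)$ is counted in $\nu_2$ exactly when some $v_m$ is not constant on the window centered at $y$.

Take a linear combination $v$ of the $v_m$ whose coefficients avoid finitely many hyperplanes. Then $\mu_z=N(v)$, and $\nu(v)$ is the number of patches centered in column $z$ that are counted in $\nu_2$. Applying Theorem 2 to $v$ and summing over $z$ gives the term $\gamma_L^2\nu_2$.

Finally, let $U=xx^\top$, where $x$ is an extremal signal from the proof of Theorem 2, made positive by adding a constant. Then $\|Du\|_0=(n+N(x))^2$, while the lower bound equals $(n+\gamma_L\nu(x))^2$. Their ratio tends to $1$. $\square$

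For prime $L$, the two sides of (13) differ by a factor of at most $4$. The objective of model (1) is then equivalent, with a constant independent of $L$ and $n$, to a weighted count of patches.

For the $7\times7$ system of [15], consider an image in which every patch meets all the conditions above, so that $\nu_0=\nu_2=n^2$ and $\nu_1=2n^2$. At least $16n^2$ of its $49n^2$ coefficients are nonzero, and the number $16$ cannot be increased.

## 6. Connection to existing uncertainty principles

This section compares our results with the closest earlier ones and identifies the ideas we have borrowed.

The principles of Donoho and Stark [1], Tao [16] and Meshulam [10] relate the support of a vector to that of its Fourier transform. Garcia, Karaali and Katz [5] proved that the cosine and sine matrices of prime modulus have no vanishing minors; see also [2]. Those matrices differ from the $L\times L$ DCT-II matrix, which has zero entries. Krahmer, Pfander and Rashkov [8] bounded the support of short-time Fourier transforms on finite Abelian groups, with their strongest result for generic windows on groups of prime order.

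In our setting the window is fixed, the transform is real, and the signal length is arbitrary. No inequality for one window, or for the total count in two adjacent windows, can give Theorem 2 for prime $L\ge7$. Indeed, the sinusoid in its proof has $w_0=1$ and $w_0+w_1\le J+2<2J$.

The classical consecutive-zeros argument, as in [1], gives a weaker bound for every odd $L$. If window $t$ is not flat and $c_k(t)=c_k(t+1)=0$, then the nonzero polynomial $\sum_{m=1}^Ld_{t+m}z^{m-1}$ vanishes at $e^{\pm\mathrm i\theta_k}$. There are at most $J$ such $k$. Hence $w_t+w_{t+1}\ge J$, and

$$N(x)\ge\tfrac J2\,\nu(x). \tag{14}$$

For prime $L$, this is half of the true constant.

The map from $d$ to the channels is a real convolutional encoder with $L-1$ outputs and memory $L-2$, and Theorem 1 computes its free distance. The generalized Singleton bound [14] for these parameters is $(L-1)^2$. Since $g(L)=2L-1$ exactly when $L$ is prime, the DCT-induced system attains this bound exactly for prime $L$.

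Merging roots of unity by reduction modulo $p$ is the idea behind the proofs of Chebotarëv's theorem in [4,16]. The use of a valuation on all of $\mathbb R$ follows Monsky [11]. Recurrences such as (5) are known from fast algorithms for the sliding DCT [7]. The row and column argument in Corollary 1 adapts a standard one for product transforms; see [8, Section 3].

## 7. Conclusion

We have determined the sparsest nonconstant signals on $\mathbb Z$ in the DCT-induced framelet system for every odd length. We have also found the least average number of nonzero high-pass coefficients per nonconstant window, for odd prime powers and for all sufficiently large odd lengths. These results concern exact zeros. They do not exclude textures with many small coefficients, which the Moreau envelope in [15] can exploit.

We have not computed $L_0$. For the finitely many odd $L<L_0$ that are not prime powers, we prove only that the best constant in (12) lies between $J/2$ and $\gamma_L$. We expect it to equal $\gamma_L$. The first undecided case is $L=15$.
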